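# Minimax rates for conditional distribution functions and quantiles under sectional Besov smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a conditional distribution function $F(y|x)$, $x\in[0,1)^d$, from geometrically $\alpha$-mixing data. The design density $f$ is bounded above and below, every section $f(\cdot)F(y|\cdot)$ lies in a fixed Besov ball with $s$ derivatives in $L_p$, $1\le p<\infty$, and only continuity is assumed in $y$. One section can be estimated at the rate $n^{-s/(2s+d)}$. For the conditional law itself, in Kolmogorov distance integrated over $x$, we show that the minimax rate is, up to logarithmic factors,
$$n^{-\sigma/(2\sigma+d)},\qquad \sigma=\min\{s,\ \tau+\tau^2/d\},\qquad \tau=(s-d/p)_+ .$$
So the $y$ direction costs nothing in the exponent if and only if $s\ge d/p+d/\sqrt p$. No estimator is uniformly consistent if $s<d/p$.

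A conditional quantile, assumed bounded and with the density bounded below near it, has a different rate, and so has conditional coverage. We determine both for all $s$ when $p\ge d(d-1)$, hence always for one covariate, and outside a bounded interval of $s$ otherwise. One shape preserving threshold estimator attains all these rates, up to logarithms, given only an upper bound on $s$. On the subclass with bounded, compactly supported conditional densities, empirical distribution functions weighted by the covariates miss the Kolmogorov rate by a power of $n$, for every $s$ and $p$.

**Keywords:** Conditional distribution, conditional quantile, minimax rate, shape preserving wavelet estimation, time series.

**AMS classification:** 62G05, 62G20, 62M10, 42C40.

## 1 Introduction

A cumulative distribution function (cdf) can be estimated without smoothing. One therefore expects a conditional cdf to be no harder to estimate than a regression function. Cosma, Scaillet and von Sachs (2005), hereafter CSS, develop this idea for time series and for functions of low spatial regularity. They consider $F(x,y)=f(x)F(y|x)$, a density in $x$ and a cdf in $y$, and control the $L_p$ modulus of smoothness of each section $F(\cdot,y)$. Their error criterion is of the form
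$$\sup_y\|\hat F(\cdot,y)-F(\cdot,y)\|_p, \tag{1.1}$$
and their rates are those of a density in $x$ alone.

In applications, however, the relevant $y$ moves with $x$. A prediction interval or a Value at Risk is read off the law of $Y$ at the observed covariate. The supremum over $y$ should then stand inside the norm. This makes no difference for $p=\infty$. For $p<\infty$, the case for which wavelets are designed, different sections may be rough at different places, and together they may be rough everywhere. We ask what can be learnt about conditional laws and quantiles in this model.

Put $\tau=(s-d/p)_+$ and $\gamma_0=s/(2s+d)$. Under the assumptions of Section 2, the minimax rates are $n^{-\gamma}$ up to logarithmic factors, with the following exponents.

| loss | exponent $\gamma$ | $\gamma=\gamma_0$ if and only if |
|---|---|---|
| Kolmogorov distance | $\sigma/(2\sigma+d)$, where $\sigma=\min\{s,\tau+\tau^2/d\}$ | $\tau^2\ge d^2/p$ |
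| coverage error | $\min\{\gamma_0,\ \tau/(\tau+d)\}$ | $s\tau\ge d^2/p$ |
| quantile error | $s/\{2s+d+(d/p-s\tau/d)_+\}$ | $s\tau\ge d^2/p$ |
| all three, for bounded conditional densities on a bounded interval | $s/\{2s+d+(d/p-s)_+\}$ | $s\ge d/p$ |

The quantile error requires a bounded quantile and a local lower bound on the conditional density. In the second and third rows our upper bounds exclude the range $1<\tau<\sqrt{d(d-1)/p}$. This range is empty in the bivariate setting ($d=1$) on which CSS concentrate.

The paper makes three contributions:

- lower bounds showing that, below the thresholds in the table, no estimator carries the rate of (1.1) over to conditional laws or quantiles;
- a single threshold estimator which is always a cdf in $y$ and attains every row of the table, up to logarithms. CSS ask in their conclusion for threshold estimators that retain the shape;
- a proof that empirical distribution functions with weights depending only on the covariates miss the Kolmogorov rate of the last row, for all $s$ and all $p<\infty$. This includes $p=2$, where linear smoothers are optimal for each section.

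Weighted empirical distribution functions are the standard estimators of a conditional cdf. See Stute (1986) and, for time series, Hall et al. (1999) and Cai (2002), all under pointwise regularity conditions. The minimax results of Brunel et al. (2010) and Schmidt-Hieber and Zamolodtchikov (2024) concern losses integrated over $y$. Quantile regression puts the smoothness on the quantile curve itself, as in Chaudhuri (1991) and, for Besov classes, Madrid Padilla et al. (2022) and Luo et al. (2026). Lei and Wasserman (2014) and Barber et al. (2021) show that nontrivial conditional coverage cannot be guaranteed without assumptions. To our knowledge the thresholds in the table, and the exponents below them, are new.

Our estimator combines known devices: thresholding (Donoho et al., 1996), tensor bases with two independent scales (Neumann and von Sachs, 1997), warping by an empirical cdf (Kerkyacharian and Picard, 2004), data-driven thresholds (Reynaud-Bouret et al., 2011) and recursive splitting of mass (Kolaczyk, 1999). The lower bounds use Assouad's method (Tsybakov, 2009). They are built around conditional laws inspired by Whitney's (1935) function that is not constant on a connected set of critical points.

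Section 2 introduces the model and the wavelets, and Section 3 the estimator. Section 4 treats the conditional cdf and contains the main result, Theorem 1. Section 5 treats quantiles, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries on the model and on wavelets

We observe $(X_t,Y_t)$, $1\le t\le n$, from a strictly stationary process in $\mathbb R^d\times\mathbb R$. For instance, $X_t$ may consist of $d$ lags of $Y_t$. Estimation takes place on $D=[0,1)^d$, and all norms are taken over $D$. Fix $s>0$, $1\le p<\infty$, $L>0$ and $B\ge1$, and write
$$a=s/d,\qquad \theta=\tau/d=(a-1/p)_+ .$$
The seminorm of the Besov space $B^s_{p,\infty}(D)$ is
$$|g|_{s,p}=\sup_{z\ne0}|z|^{-s}\big\|\Delta_z^{\lfloor s\rfloor+1}g\big\|_p,$$
where the finite difference is set to zero if one of its nodes leaves $D$.

**Assumption 1:** The strong mixing coefficients satisfy $\alpha(k)\le e^{-k/B}$ for $k\ge1$.

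**Assumption 2:** On $D$, $X_t$ has a density $f$ with $1/B\le f\le B$. For $x\in D$ the cdf $F(\cdot|x)$ is continuous. The function $F(x,y)=f(x)F(y|x)$ satisfies $\sup_y|F(\cdot,y)|_{s,p}\le L$.

Letting $y\to\infty$ gives $|f|_{s,p}\le L$. Assumption 1 asks for faster mixing than CSS do, but we need no condition on the joint laws of pairs of observations.

Fix a level $\beta\in(0,1)$ and let $Q(\beta|x)=\inf\{y:F(y|x)\ge\beta\}$. The next two assumptions are used only where stated.

**Assumption 3:** For $x\in D$, $|Q(\beta|x)|\le B$, and $F(\cdot|x)$ has a density at least $1/B$ within distance $1/B$ of $Q(\beta|x)$.

**Assumption 4:** For $x\in D$, $F(\cdot|x)$ has a density bounded by $B$ and supported in $[-B,B]$.

For estimators $\hat F$ and $\hat Q$ we consider three losses:
$$\ell_{\rm Kol}(x)=\sup_y|\hat F(y|x)-F(y|x)|,$$
$$\ell_{\rm cov}(x)=|F(\hat Q(x)|x)-\beta|,\qquad \ell_{\rm qu}(x)=\min\{1,|\hat Q(x)-Q(\beta|x)|\}.$$
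The risk is $(\mathbb E\|\ell\|_r^r)^{1/r}$, for any fixed $1\le r\le p$. We say that a loss *has minimax exponent* $\gamma$ under given assumptions if its minimax risk $\mathcal R_n$ over the processes satisfying them obeys
$$c\,n^{-\gamma}\le\mathcal R_n\le C\,n^{-\gamma}(\log n)^C$$
for large $n$. When $s=d/p$ we allow a factor $(\log n)^{-C}$ on the left. In all lower bounds $B$ is supposed to exceed a constant depending on $d,s,p,L,\beta$.

The constants $c,C$ depend only on the fixed parameters. We write $A\lessapprox A'$ for $A\le C(\log n)^CA'$.

We use piecewise polynomial wavelets as in Alpert (1993). Fix an integer $m>s$. Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree less than $m$ on each dyadic cube of level $j$. Let $R_j(x)$ be the cube of level $j$ containing $x$.

To a cube $R$ of level $j$ we attach a basis $\mathcal B_R$ of the functions supported by $R$ in the range of $\Pi_{j+1}-\Pi_j$, orthonormal for $dx/|R|$. To $\mathcal B_D$ we add an orthonormal basis of the range of $\Pi_0$. Every $\psi\in\mathcal B_R$ satisfies $|\psi|\le C1_R$. The coefficients of a function $g$ are $c_\psi(g)=|R|^{-1}\int g\psi$.

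Let $|g|\le B$, $|g|_{s,p}\le2L$ and $w=2^{-jd}$. The classical Jackson inequality for piecewise polynomials (DeVore and Popov, 1988) and the equivalence of norms on polynomials give
$$\|g-\Pi_jg\|_p\le Cw^a,\qquad \sum_{|R|=w}w\max_{\psi\in\mathcal B_R}|c_\psi(g)|^p\le Cw^{ap}. \tag{2.1}$$
If $\theta>0$, each coefficient of level $j$ is therefore at most $Cw^\theta$. Summing over the levels gives, for every cube $S$ of level $j$,
$$\|g-\Pi_jg\|_\infty\le Cw^\theta,\qquad \sup_S|g|\le C\Big(\frac1w\int_S|g|+w^\theta\Big), \tag{2.2}$$
$$\operatorname{osc}_Sg\le C(j+1)2^{-j\min(\tau,1)}. \tag{2.3}$$
For (2.3), note that the terms of level $i<j$ are polynomials on $S$ with gradient at most $C2^{i(1-\tau)}$. These bounds hold off a null set. By continuity in $y$, one null set serves for all sections, and we discard it.

## 3 Shape preserving threshold estimation

We first put the responses on a rank scale. Let $\Phi$ be the standard normal cdf, and set
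$$G_n(y)=\frac1n\#\{t:X_t\in D,\ Y_t\le y\},\qquad H(y)=\frac{G_n(y)+\Phi(y)}{G_n(\infty)+1}.$$
Since $H$ is strictly increasing, $H^{-1}(u)=\inf\{y:H(y)\ge u\}$ is continuous and $H^{-1}(H(y))=y$. Here $H^{-1}(0)=-\infty$ and $H^{-1}(1)=\infty$. Put
$$V(x,u)=F(x,H^{-1}(u)),\qquad W(x,u)=V(x,u)/f(x).$$

For a dyadic interval $I=(u',u'']\subset(0,1]$ with midpoint $\bar u$, define
$$I^*=(H^{-1}(u'),H^{-1}(u'')],\qquad V(x,I)=V(x,u'')-V(x,u'),$$
$$g_I(x)=V(x,\bar u)-\tfrac12\{V(x,u')+V(x,u'')\}.$$
Let $\eta_I$ equal $1/2$ on the part of $I^*$ up to and including $H^{-1}(\bar u)$, $-1/2$ on the rest of $I^*$, and $0$ elsewhere. Then $g_I(x)=\int\eta_I(y)F(x,dy)$.

Let $\xi=(\log n)^4$. Let $j_n$ be the least integer with $2^{j_nd}\ge n$, and let $k_n=\lfloor\log_2n\rfloor$. For $R$ of level less than $j_n$ and $\psi\in\mathcal B_R$, compute
$$T_{\psi,I}=\sum_t\psi(X_t)\eta_I(Y_t),\qquad n_{R,I}=\#\{t:(X_t,Y_t)\in R\times I^*\}.$$
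We estimate $g_I$ by
$$\hat g_I=\sum_R\sum_{\psi\in\mathcal B_R}\frac{T_{\psi,I}}{n|R|}\,1\big\{T_{\psi,I}^2>\xi(n_{R,I}+\xi)\big\}\,\psi. \tag{3.1}$$
Define $\tilde f$ by the same formula, with $\eta_I$ replaced by $1$ and $I^*$ by $\mathbb R$. Let $\hat f=\max(\tilde f,1/n)$.

The reconstruction starts from $\hat V(x,0)=0$ and $\hat V(x,1)=\hat f(x)$. For the intervals $I$ of length $2^{-k}$, $k=0,\dots,k_n-1$ in turn, set
$$\hat V(x,\bar u)=\operatorname{median}\Big\{\hat V(x,u'),\ \frac{\hat V(x,u')+\hat V(x,u'')}2+\hat g_I(x),\ \hat V(x,u'')\Big\}. \tag{3.2}$$
Interpolate linearly in $u$ and let $\hat W=\hat V/\hat f$. Our estimators are
$$\hat F(y|x)=\hat W(x,H(y)),\qquad \hat Q(x)=\inf\{y:\hat F(y|x)\ge\beta\}. \tag{3.3}$$
They depend on $m$ but not on $s,p,L$ or $B$. Each observation enters $O(\log^2n)$ coefficients.

Let $I_k(u)$ be the dyadic interval of length $2^{-k}$ containing $u$. The error accumulated along the path to $u$ is
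$$E_k(x,u)=|\hat f-f|(x)+\sum_{i<k}|\hat g_{I_i(u)}-g_{I_i(u)}|(x).$$

**Lemma 1.** *For all data and all $x\in D$, $\hat F(\cdot|x)$ is a cdf, so the estimated quantile curves do not cross. Under Assumption 2, for $k\le k_n$, we have $|\hat W-W|(x,\cdot)\le2BE_k(x,u)$ at both endpoints of $I_k(u)$, and*
$$|\hat W-W|(x,u)\le2BE_k(x,u)+BV(x,I_k(u)). \tag{3.4}$$

To describe the stochastic error, put
$$v(R,I)=\frac1{|R|}\int_RV(x,I)\,dx,\qquad e(R,I)=\min\Big\{\max_{\psi\in\mathcal B_R}|c_\psi(g_I)|,\ \sqrt{\frac{\xi\,v(R,I)}{n|R|}}\Big\}.$$

**Lemma 2.** *Let Assumptions 1 and 2 hold. For $n\ge C$ there is an event $\Omega$, of probability at least $1-n^{-p}$, on which for all $x\in D$ and all dyadic $I$ with $|I|\ge1/n$,*
$$|\hat g_I-g_I|(x)\le C\sum_{j<j_n}e(R_j(x),I)+|g_I-\Pi_{j_n}g_I|(x), \tag{3.5}$$
$$\int_DV(x',I)\,dx'\lessapprox|I|,\qquad \|\hat f-f\|_p\lessapprox n^{-\gamma_0}. \tag{3.6}$$

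## 4 Estimation of the conditional distribution function

### 4.1 The error along a moving level

In all three losses, the interval $I$ in (3.5) depends on $x$. If it takes $N$ values, the bias may grow by the factor $N^{1/p}$. On the other hand, if these intervals have small conditional probability $v$, the variance falls by the factor $v$. The next lemma balances the two effects.

**Lemma 3.** *Let Assumption 2 hold, and let $j<j_n$ and $\lambda\ge0$. Suppose that a measurable map $x\mapsto I(x)$ takes at most $N$ values on $A\subset D$, and that*
$$v(R_j(x),I(x))\lessapprox\min(N,2^{jd})^{-\lambda}\qquad(x\in A). \tag{4.1}$$
*Put $\mu=(1/p-a\lambda)_+$ and $z=\|e(R_j(\cdot),I(\cdot))\|_{L_p(A)}$. Then*

*(i) $z^{2a+1}\lessapprox N^\mu n^{-a}$;*

*(ii) $z\lessapprox n^{-a/(2a+1+\mu/\theta)}$ if $\theta>0$.*

The rates thus depend on the value of $\lambda$. The shape of $F$ matters here: a nonnegative smooth increment $V(\cdot,I)$ with small integral is uniformly small. For $\theta>0$ this gives $\lambda=\theta/(1+\theta)$, and the lower bound will show that this value cannot be improved.

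### 4.2 Minimax rates

**Theorem 1.** *Under Assumptions 1 and 2, the loss $\ell_{\rm Kol}$ has minimax exponent*
$$\gamma_{\rm Kol}=\frac{\sigma}{2\sigma+d},\qquad \sigma=\min\Big\{s,\ \tau+\frac{\tau^2}d\Big\}.$$
*The estimator (3.3) attains the upper bound. In particular, $\gamma_{\rm Kol}=\gamma_0$ if and only if $s\ge d/p+d/\sqrt p$, and the minimax risk stays bounded away from zero if $s<d/p$.*

For example, with one covariate and $s=1$, $p=2$, each section can be estimated at the rate $n^{-1/3}$. The conditional law can only be estimated at the rate $n^{-3/10}$.

Below the threshold, the least favourable laws in Theorem 1 have sharply peaked conditional densities. Excluding such laws lowers the threshold but does not remove it.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold.*

*(i) The loss $\ell_{\rm Kol}$ has minimax exponent*
$$\gamma_{\rm bd}=\frac s{2s+d+(d/p-s)_+},$$
*and (3.3) attains the upper bound.*

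*(ii) Let $\hat F(y|x)=\sum_t\pi_t(x)1\{Y_t\le y\}$, where the real weights $\pi_t(x)$ are any functions of $x,X_1,\dots,X_n$. For large $n$ its maximal risk under $\ell_{\rm Kol}$ is at least*
$$c\,n^{-\sigma_0/(2\sigma_0+d)},\qquad \sigma_0=\max\Big\{s-\frac dp,\ \frac{sp}{p+1}\Big\}.$$
*This exponent is strictly smaller than $\gamma_{\rm bd}$.*

**Remark 1.** Part (ii) covers kernel, local polynomial and nearest neighbour weights whose smoothing parameters are chosen without the responses. It also covers the estimator of CSS in the limit of no smoothing in $y$. For $d=1$, $s=1$, $p=2$, these estimators converge no faster than $n^{-1/4}$, while (3.3) has exponent $1/3$. The gain comes from resolving narrow increments in $y$ more finely in $x$ than wide ones.

## 5 Statistical application: conditional quantiles and their coverage

A quantile at one level visits fewer intervals than the whole conditional law. This improves the value of $\lambda$ in Lemma 3. For $\beta'\in(0,1)$ put $u_{\beta'}(x)=H(Q(\beta'|x))$, so that $W(x,u_{\beta'}(x))=\beta'$.

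**Lemma 4.** *Let Assumption 2 hold, and let $j<j_n$, $k<k_n$ and $I(x)=I_k(u_{\beta'}(x))$. Then $D$ splits into $O(\log n)$ sets, on each of which the hypothesis of Lemma 3 holds with some $N\le2^k$ and*
$$\lambda=\frac\tau{d+(\tau-1)_+}.$$
*The constants do not depend on $\beta'$, $j$, $k$ or the data.*

The resulting upper bounds match our lower bounds under the condition
$$\tau\le1\quad\text{or}\quad p\tau^2\ge d(d-1). \tag{5.1}$$
It holds for every $s$ when $p\ge d(d-1)$. This includes $d=1$ with any $p$, and $d=2$ with $p\ge2$.

**Theorem 3.** *Suppose (5.1). Under Assumptions 1 and 2, the loss $\ell_{\rm cov}$ has minimax exponent*
$$\gamma_{\rm cov}=\min\Big\{\frac s{2s+d},\ \frac\tau{\tau+d}\Big\}.$$
*Under Assumptions 1, 2 and 3, the loss $\ell_{\rm qu}$ has minimax exponent*
$$\gamma_{\rm qu}=\frac s{2s+d+(d/p-s\tau/d)_+}.$$
*The estimator (3.3) attains both upper bounds. The lower bounds hold without (5.1).*

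With bounded conditional densities, condition (5.1) is not needed.

**Theorem 4.** *Under Assumptions 1, 2 and 4, the loss $\ell_{\rm cov}$ has minimax exponent $\gamma_{\rm bd}$. Under Assumptions 1 to 4, so has $\ell_{\rm qu}$. The estimator (3.3) attains both upper bounds.*

**Remark 2.** Theorem 2 of CSS bounds the quantile error on a shrinking neighbourhood of a point by a risk of type (1.1). Theorem 3 shows that, when $s\tau<d^2/p$, no quantile estimator attains the rate of (1.1) on a fixed cube, uniformly over the class. Take $s=p=d=1$, which allows sections with jumps. Each section has exponent $1/3$, the quantile has exponent $1/4$, and its coverage has exponent $0$.

**Remark 3.** The upper bounds apply to lagged covariates. The lower bounds use independent pairs, and we do not claim them for the subclass with $X_t=Y_{t-1}$. The truncation in $\ell_{\rm qu}$ can be dropped, at the cost of one more logarithm, by clipping $\hat Q$ at $\pm\log n$.

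## 6 Conclusion

Under sectional $L_p$ smoothness, one section, one quantile curve and the whole conditional law are different estimation problems. They share the classical exponent only above explicit thresholds. One shape preserving estimator, which thresholds in both variables, is optimal up to logarithms in all the cases settled here.

Three questions remain open:

1. the exponents in Theorem 3 for $1<\tau<\sqrt{d(d-1)/p}$, where we do not claim that the lower bounds are sharp;
2. the exact logarithmic factors;
3. the extension to polynomially mixing processes.

# APPENDICES

## A Proofs for Section 3

**Lemma 1.** By (3.2), $\hat W(x,\cdot)$ is continuous and nondecreasing from $0$ to $1$. Since $H$ is a cdf, so is $\hat F(\cdot|x)$.

The number $V(x,\bar u)$ is the median of $V(x,u')$, $V(x,\bar u)$ and $V(x,u'')$. The median is 1-Lipschitz for the maximum norm. Hence the error of $\hat V$ at $\bar u$ is at most $|\hat g_I-g_I|(x)$ plus the larger of its errors at $u'$ and $u''$. By induction, its error at the endpoints of $I_k(u)$ is at most $E_k(x,u)$.

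As $0\le\hat W\le1$, we have $f|\hat W-W|\le|\hat V-V|+|\hat f-f|$. This gives the endpoint bound. Monotonicity of $W$ and $\hat W$ then gives (3.4). □

**Lemma 2.** We use Theorem 2 of Merlevède et al. (2009). For a centred stationary sequence with $|Z_t|\le1$ and mixing coefficients as in Assumption 1, it gives, for $n\ge2$,
$$\mathbb P\Big(\Big|\sum_{t\le n}Z_t\Big|\ge z\Big)\le2\exp\Big(-\frac{cz^2}{n\nu^2+1+z\log^2n}\Big),\qquad \nu^2=\sum_{k\in\mathbb Z}|\operatorname{Cov}(Z_0,Z_k)|.$$

Let $R$ have level less than $j_n$, let $\psi\in\mathcal B_R\cup\{1_R\}$, and let $U$ be an interval. Write $P=\mathbb P(X_t\in R,Y_t\in U)$. Let $Z(\psi,U)$ be the centred sum of the variables $\psi(X_t)1_U(Y_t)$. Their covariance at lag $k$ is at most $C\min\{P,\alpha(k)\}$ in modulus, so $\nu^2\le C(P\log n+1/n)$. For each fixed $\varepsilon>0$, the inequality
$$|Z(\psi,U)|\le\varepsilon\sqrt{\xi(nP+\xi)} \tag{A.1}$$
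therefore fails with probability at most $2\exp(-c_\varepsilon\log^2n)$.

The measure $\mathbb P(X_t\in D,Y_t\in\cdot)$ has no atoms. Cut $\mathbb R$ into $n$ intervals of equal mass for it. Let $\Omega$ be the event that (A.1) holds for all $\psi$ and all unions of consecutive pieces. There are $O(n^3)$ such pairs, so $\mathbb P(\Omega^c)\le n^{-p}$ for large $n$.

On $\Omega$, each piece contains at most $3\varepsilon\xi$ observations with $X_t\in D$. Any interval $U$ contains a union of consecutive pieces, possibly empty, whose complement in $U$ is covered by two pieces. Choosing $\varepsilon$ small, we conclude that on $\Omega$ inequality (A.1) holds for *all* intervals, with $1/4$ in place of $\varepsilon$. In particular it applies to the random intervals $I^*$.

Now put $P=|R|v(R,I)$, $t_0=\sqrt{\xi(nP+\xi)}$ and $T^0=n|R|c_\psi(g_I)$. On $\Omega$,
$$|T_{\psi,I}-T^0|\le t_0/4,\qquad |n_{R,I}-nP|\le(nP+\xi)/4.$$
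So the threshold $\sqrt{\xi(n_{R,I}+\xi)}$ lies between $t_0/2$ and $3t_0/2$. If the coefficient is kept, then $|T^0|\ge t_0/4$. If it is discarded, then $|T^0|\le2t_0$. In both cases the thresholded statistic is within $\min(|T^0|,2t_0)$ of $T^0$.

If $nP\ge\xi$, then $t_0\le\sqrt{2\xi nP}$. Otherwise, since $|g_I|\le V(\cdot,I)$, we have $|T^0|\le CnP\le C\sqrt{\xi nP}$. Dividing by $n|R|$ bounds the error of the coefficient by $Ce(R,I)$, which proves (3.5).

The same argument applies to $\tilde f$. By (2.1), its level with $w=2^{-jd}$ has $L_p$ error at most
$$C\min\{w^a,\sqrt{\xi/(nw)}\}\lessapprox n^{-\gamma_0},$$
and the omitted levels contribute at most $Cn^{-a}$. Also $|\hat f-f|\le|\tilde f-f|$ for $n\ge B$.

Finally, by the definition of $H$, the interior of $I^*$ has $G_n$-mass at most $2|I|$. Inequality (A.1) with $\psi=1_D$ gives $\int_DV(x,I)\,dx\le C(|I|+\xi/n)$. This completes (3.6). □

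## B Constructions for the lower bounds

Here the observations are independent and $X_t$ is uniform on $D$. Put $b=\min(\beta,1-\beta)/8$, and fix a small constant $0<\kappa\le b$. For statements about $\ell_{\rm Kol}$ take $\beta=1/2$.

We repeatedly use the following elementary bound. Suppose that $g$ is smooth, its support has volume $\mathcal V$, and its derivatives of each order $i\le\lfloor s\rfloor+1$ are bounded by $Ch^{-i}$. Then
$$|g|_{s,p}\le Ch^{-s}\mathcal V^{1/p}. \tag{B.1}$$

### B.1 A hypercube of conditional laws

Let $A_1\le\dots\le A_N$ be functions on $D$ with
$$|A_i-\beta|\le4b,\qquad |A_i|_{s,p}\le L/2.$$
We call them *states*. Let $J_i$ be the closed interval with centre $y_i=(i-\frac12)/N$ and length $1/(2N)$. The $N+1$ remaining intervals of $[-1,2]$ are the *gaps*. Define
$$F_0(y|x)=A_i(x)+\kappa y\quad(y\in J_i),\qquad F_0(-1|x)=0,\qquad F_0(2|x)=1,$$
and interpolate linearly in $y$ across the gaps. This is a cdf with density at least $\kappa$ on $[-1,2]$. Each of the two outer gaps has probability at least $3b$.

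Suppose we have disjoint cubes in $D$, called *cells*, each of volume $w$ and of total volume bounded below by a constant. Suppose they are divided into groups $\mathcal G_1,\dots,\mathcal G_N$, each of volume at most $2/N$. Assume that, for some $v\le b$ and all $x$ in a cell of $\mathcal G_i$, both gaps adjacent to $J_i$ have probability at least $v$ under $F_0(\cdot|x)$.

We call the configuration *centred* if $A_i+\kappa y_i=\beta$ on the cells of $\mathcal G_i$, for every $i$.

**Lemma 5.** *Let*
$$\delta\le c\min\big\{v,\ N^{1/p}w^a,\ \sqrt{v/(nw)}\big\} \tag{B.2}$$
*with $c$ small. There is a finite family of laws satisfying Assumptions 1 to 3, whose conditional densities are within a factor $2$ of that of $F_0$, over which every estimator has $\max\mathbb E\|\ell_{\rm Kol}\|_1\ge c'\delta$.*

*If the configuration is centred, the same bound holds for $\ell_{\rm cov}$. If in addition $\delta\le\kappa/(4N)$, it holds for $\ell_{\rm qu}$.*

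*Proof.* For each cell $R$, let $\zeta_R$ be a rescaled copy of a fixed smooth function with values in $[0,1]$. Take it supported in $R$ and equal to $1$ on the concentric cube $R^\circ$ of half the side. For signs $\omega_R$, define $F_\omega$ like $F_0$, with $A_i$ replaced by
$$A_i+\delta\sum_{R\in\mathcal G_i}\omega_R\zeta_R .$$

At any $x$ at most one state changes. This moves mass at most $\delta\le v/2$ between two gaps, so the conditional density changes by a factor in $[1/2,3/2]$.

By (B.1) and (B.2), each new state has seminorm at most $L$. Up to an additive constant, every section is a convex combination of states and the zero function. Thus Assumption 2 holds. The density is at least $\kappa/2$ on $[-1,2]$ and at most $1$ on the outer gaps. Hence $-1+\beta\le Q(\beta|x)\le1+\beta$, and Assumption 3 holds.

Changing one sign changes the law of one observation by at most $Cw\delta^2/v$ in $\chi^2$ divergence. By (B.2), the laws of the two samples are within $1/2$ in total variation.

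Fix $x\in R^\circ$ with $R\in\mathcal G_i$. The two signs $\omega_R$ give the conditional cdfs $F_\pm=F_0\pm\delta\Lambda$. Here $\Lambda$ equals $1$ on $J_i$ and falls linearly to $0$ across the adjacent gaps. For any value of an estimator, its losses under $F_+$ and $F_-$ sum to at least $\delta$:

- For $\ell_{\rm Kol}$, evaluate at $y_i$.
- For $\ell_{\rm cov}$, the sum is $2\max\{|F_0-\beta|,\delta\Lambda\}$, evaluated at $\hat Q(x)$. Where $\Lambda\le1/2$, centring gives $|F_0-\beta|\ge v/2\ge\delta$.
- For $\ell_{\rm qu}$, the two quantiles are $y_i\mp\delta/\kappa$.

The expected loss at $x$, averaged over all sign vectors, is therefore at least $\delta/4$. Integrate over the cubes $R^\circ$. □

Take $N=1$, $A_1=\beta-\kappa/2$, $v=b$ and $w\asymp n^{-1/(2a+1)}$. This gives the classical lower bound
$$c\,n^{-\gamma_0}\quad\text{for all three losses, under Assumptions 1 to 4.} \tag{B.3}$$

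### B.2 Smooth monotone sweeps of the cube

To go beyond (B.3) we need increasing states that rise on $N$ small cubes, one after the other, and remain smooth. A front moving straight across $D$ would be singular along a hypersurface. Instead we order the cubes hierarchically, so that each state is singular near one point only.

**Lemma 6.** *Let $N=2^{ld}$, $l\ge1$. There are disjoint congruent cubes $D_1,\dots,D_N\subset D$ of total volume at least $c$, and functions $\Psi_i$, $\Theta_i$, $\bar\Theta$ with values in $[0,1]$, such that:*

*(i) $\Psi_i$ and $\Theta_i$ are nondecreasing in $i$.*

*(ii) On $D_{i'}$, $\Psi_i$ equals $1$, $\frac12$ or $0$ according as $i'<i$, $i'=i$ or $i'>i$. On $D_i$, $\Theta_i=\bar\Theta=1-i/N$.*

*(iii) $|\Psi_i|_{s,p}\le CN^\theta$ if $s\ne d/p$, and $|\Psi_i|_{s,p}\le Cl^{2s+1}$ if $s=d/p$.*

*(iv) $|\Theta_i|_{s,p}\le C$ if $\theta<1$, and $|\bar\Theta|_{s,p}\le C$ if $s<d$.*

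*Proof.* Put $\varepsilon_k=\frac12\min(k,l+1-k)^{-2}$ for $1\le k\le l$. Start from $D$, with $\chi_D=1$. Cut each cube of generation $k-1$ into $2^d$ congruent cubes, and shrink each concentrically by the factor $1-\varepsilon_k$. The resulting cubes are its children. Since $\prod(1-\varepsilon_k)\ge c$, generation $k$ has side of order $2^{-k}$.

For a child $R$ of generation $k$, choose a smooth $\chi_R$ with $1_R\le\chi_R\le1$. Take it supported inside the unshrunk cube, with derivatives of order $i$ bounded by $C(2^k/\varepsilon_k)^i$. The cutoffs of the children of a cube sum to at most the cutoff of that cube.

By (B.1), a combination of $q$ cutoffs of generation $k$, with bounded coefficients, has seminorm at most
$$C\varepsilon_k^{-s}2^{ks}(q2^{-kd})^{1/p}. \tag{B.4}$$

Give each child a rank $\rho(R)\in\{1,\dots,2^d\}$ among its siblings. Number the cubes of generation $l$ lexicographically as $D_1,\dots,D_N$. Let $D=R_0\supset R_1\supset\dots\supset R_l=D_i$ be the ancestors of $D_i$. Let $\Sigma_{k,i}$ be the sum of the cutoffs of the siblings of $R_k$ that have lower rank. Define
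$$\Psi_i=\sum_{k=1}^l\Sigma_{k,i}+\tfrac12\chi_{D_i},\qquad \Theta_i=\sum_{k=1}^l2^{-kd}\big\{2^d\Sigma_{k,i}+(2^d-\rho(R_k))\chi_{R_k}\big\},$$
$$\bar\Theta=\sum_{k=1}^l2^{-kd}\sum_{R\text{ of generation }k}(2^d-\rho(R))\chi_R .$$
Cutoffs of one generation have disjoint supports, so $0\le\bar\Theta\le1$.

On $D_{i'}$, $\chi_R$ equals $1$ if $D_{i'}\subset R$ and $0$ otherwise. Also $\sum_k2^{-kd}(2^d-\rho(R_k))=1-i/N$. This proves (ii).

Backward induction on $k$ shows that the terms of $\Psi_i$ with index at least $k$, together with $\frac12\chi_{D_i}$, sum to at most
$$\Sigma_{k,i}+\chi_{R_k}\le\chi_{R_{k-1}}.$$
In the same way, using $\rho\ge1$, the terms of $\Theta_i$ with index at least $k$ sum to at most $2^{-(k-1)d}(\Sigma_{k,i}+\chi_{R_k})$. Taking $k=1$ gives $\Psi_i,\Theta_i\le1$.

Let $k$ be the first generation in which the ancestors of $D_i$ and $D_{i+1}$ differ. The terms of smaller index agree for $i$ and $i+1$, and $\Sigma_{k,i+1}=\Sigma_{k,i}+\chi_{R_k}$. So the term of index $k$ for $i+1$ dominates all the remaining terms for $i$. This proves (i).

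By (B.4), the seminorms of $\Psi_i$, $\Theta_i$ and $\bar\Theta$ are bounded by constant multiples of
$$\sum_k\varepsilon_k^{-s}2^{k(s-d/p)},\qquad \sum_k\varepsilon_k^{-s}2^{k(s-d/p-d)},\qquad \sum_k\varepsilon_k^{-s}2^{k(s-d)},$$
respectively. Use $\varepsilon_k^{-1}\le2(l+1-k)^2$ when the geometric factor increases with $k$, and $\varepsilon_k^{-1}\le2k^2$ otherwise. This gives (iii) and (iv). □

## C Proofs for Section 4

All losses are at most $1$ and $\mathbb P(\Omega^c)\le n^{-p}$. For the upper bounds it therefore suffices to bound $\|\ell\|_p$ on $\Omega$. For the lower bounds it suffices to take $r=1$.

**Lemma 3.** Put $w=2^{-jd}$ and $M=\min(N,1/w)$. Summing (2.1) over the values of $I(x)$ gives $z\le CN^{1/p}w^a$. Each single coefficient is also at most $Cw^{a-1/p}$. Together with (4.1), this gives
$$z\le CM^{1/p}w^a,\qquad z^2\lessapprox M^{-\lambda}/(nw).$$
Multiply the first bound by the $a$-th power of the second. We obtain $z^{2a+1}\lessapprox M^\mu n^{-a}$, which implies (i).

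If $\theta>0$, the first bound and $w\le1/M$ give $z\le CM^{-\theta}$. Substituting $M\le Cz^{-1/\theta}$ gives (ii). □

**Theorem 1.** *A. Upper bound.* There is nothing to prove if $\theta=0$. Let $\theta>0$ and $\lambda=\theta/(1+\theta)$.

Apply (2.2) to the nonnegative function $V(\cdot,I)$, on cubes of volume of order $|I|^{1/(1+\theta)}$. By (3.6),
$$\|V(\cdot,I)\|_\infty\lessapprox|I|^\lambda\qquad(|I|\ge1/n). \tag{C.1}$$
Take $k=k_n$ in (3.4). Its last term is $\lessapprox n^{-\lambda}$ by (C.1), and the last term of (3.5) is at most $Cn^{-\theta}$. Hence
$$|\hat W-W|(x,u)\lessapprox|\hat f-f|(x)+n^{-\theta/(1+\theta)}+\sum_{k<k_n}\sum_{j<j_n}e(R_j(x),I_k(u)). \tag{C.2}$$

For each $j$ and $k$, let $I(x)$ maximise $e(R_j(x),I)$ over the intervals of length $2^{-k}$. By (C.1), Lemma 3(ii) applies with $N=2^k$.

Since $a=\theta+1/p$, we have $\mu=0$ exactly when $\theta^2\ge1/p$. The exponent given by the lemma is then $\gamma_0$. Otherwise
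$$2a+1+\frac\mu\theta=a\Big(2+\frac1{\theta(1+\theta)}\Big).$$
In both cases the exponent is $\gamma_{\rm Kol}$. The first two terms of (C.2) are harmless, because $\gamma_{\rm Kol}\le\min\{\gamma_0,\theta/(1+\theta)\}$.

*B. Lower bound.* By (B.3) we may assume $\theta^2<1/p$. Suppose first that $s\ne d/p$.

Apply Lemma 6 with $N_0$ cubes, and repeat the sweep $q=\lceil N_0^\theta\rceil$ times. That is, take $N=qN_0$, $v=c/q$ and the states
$$A_{tN_0+i}=\beta+2v(t+\Psi_i),\qquad 0\le t<q,\quad 1\le i\le N_0 .$$
They increase with their index. For small $c$ they meet the requirements of Section B.1.

Choose $q$ disjoint cells of volume $w\asymp1/N$ in each $D_i$, and assign one to each state $tN_0+i$. On its cell, a state differs from its neighbours by at least $v$. Moreover $v\asymp N^{-\theta/(1+\theta)}$.

Choose $N_0$ so that $N^{2\theta+1/(1+\theta)}\asymp n$. Then $\delta=c''N^{-\theta}$ satisfies (B.2) for small $c''$, and $\delta\asymp n^{-\gamma_{\rm Kol}}$. Lemma 5 gives the result, including the case $s<d/p$, where $\delta$ is constant.

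If $s=d/p$, multiply $v$ and $\delta$ by $(\log n)^{-2s-1}$. □

**Theorem 2.** *A. Upper bound in (i).* The normal measure of $I^*$ is at most $2|I|$. Assumption 4 therefore gives $V(x,I)\le C|I|$.

Choose $k_*$ with $2^{k_*}\asymp n^{\gamma_{\rm bd}}$, and use (3.4) with $k=k_*$. Its last term is at most $Cn^{-\gamma_{\rm bd}}$.

For $k<k_*$, apply Lemma 3(i) to the maximising intervals, with $N=2^k$ and $\lambda=1$. It gives
$$z^{2a+1}\lessapprox n^{\gamma_{\rm bd}(1/p-a)_+-a}=n^{-(2a+1)\gamma_{\rm bd}}.$$
For the last term of (3.5), inequality (2.1) gives
$$\Big\|\max_{|I|=2^{-k}}|g_I-\Pi_{j_n}g_I|\Big\|_p\le C2^{k/p}n^{-a}. \tag{C.3}$$
This is at most $Cn^{-\gamma_{\rm bd}}$, since $\gamma_{\rm bd}(1+1/p)\le a$. Thus
$$\Big\|\sup_u|\hat W-W|(\cdot,u)\Big\|_p\lessapprox n^{-\gamma_{\rm bd}}. \tag{C.4}$$

*B. Lower bound in (i).* By (B.3) we may assume $s<d/p$, so that $s<d$. Use Lemma 6 with $N\asymp n^{\gamma_{\rm bd}}$, and take all states equal to
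$$A_i=\beta+\kappa\big(\bar\Theta-1+\tfrac1{2N}\big).$$
The conditional density of $F_0$ is at most $1$, so the laws of Lemma 5 satisfy Assumption 4. Every gap has probability at least $v=\kappa/(2N)$.

Form $\mathcal G_i$ by cutting $D_i$ into cells of volume $w\asymp N^{-(1+1/p)/a}$. This is possible because $a\le1+1/p$. The configuration is centred.

Since $n\asymp N^{1+(1+1/p)/a}$, all three terms of (B.2) are of order $1/N$. Lemma 5, with $\delta=c/N$, gives the lower bound $cn^{-\gamma_{\rm bd}}$ for all three losses.

*C. Proof of (ii).* Take $\beta=1/2$ and $A_i\equiv1/2$. Cut $D$ into cells of volume $w\asymp n^{-d/(2\sigma_0+d)}$. Divide them into $N\le1/w$ nearly equal groups, where
$$N\asymp w^{-\min\{1,\,ap/(p+1)\}}.$$
With $v=\kappa/(2N)$, the number $\delta=cw^{\sigma_0/d}$ satisfies the first two constraints in (B.2). Only these are needed for the laws $F_\omega$ of Lemma 5 to satisfy the assumptions. Note that $\delta\asymp(nw)^{-1/2}$.

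Condition on the covariates, and fix $x\in R^\circ$ with $R\in\mathcal G_i$. The variables $1\{Y_t\le y_i\}$ are independent, with success probabilities in $[1/4,3/4]$. By the Jensen and Marcinkiewicz–Zygmund inequalities, the expected absolute error at $(x,y_i)$ is at least
$$c\big(|\text{bias}|+\|\pi\|\big),\qquad \|\pi\|^2=\sum_t\pi_t(x)^2 .$$

Let $n_R$ be the number of covariates in $R$. The biases for the two signs $\omega_R$ differ by
$$2\delta\Big|1-\sum_t\pi_t(x)\zeta_R(X_t)\Big|\ge2\delta\big(1-\sqrt{n_R}\,\|\pi\|\big).$$
So the expected error, averaged over the two signs, is at least $c\min(\delta,n_R^{-1/2})$.

We have $n_R\le2nw$ with probability at least $1/2$. Averaging over $\omega$ and integrating over $x$ gives the bound $c\delta\asymp n^{-\sigma_0/(2\sigma_0+d)}$.

Finally we compare the exponents. If $s\ge d/p$, then $\gamma_{\rm bd}=\gamma_0$ and $\sigma_0<s$. If $s<d/p$, then $\gamma_{\rm bd}=\sigma_0/(\sigma_0+d)$. In both cases $\sigma_0/(2\sigma_0+d)<\gamma_{\rm bd}$. □

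## D Proofs for Section 5

**Lemma 4.** If $\tau=0$, then $\lambda=0$, and (4.1) holds because $v(R,I)\le B$. Let $\tau>0$, put $w=2^{-jd}$, and let $C_1$ be a large constant.

On the set where $v(R_j(x),I(x))\le C_1w^\theta$, condition (4.1) holds with $N=2^k$, because $\lambda\le\theta$. The rest of $D$ is covered by the $O(\log n)$ sets
$$A_v=\{x:\ v/2<v(R_j(x),I(x))\le v\},\qquad v=2^iC_1w^\theta\le2B,\quad i\ge1 .$$
It suffices to show that $I(x)$ takes $\lessapprox v^{-1/\lambda}$ values on $A_v$.

Let $j'\le j$ be the least level with $C_12^{-j'\tau}\le v$. There are at most $Cv^{-d/\tau}$ cubes of level $j'$. Fix one of them, $S$, and put
$$\bar V(u)=|S|^{-1}\int_SV(x',u)\,dx'.$$
This function is continuous and nondecreasing.

Let $x\in A_v\cap S$. By (2.2),
$$v/2\le C\{v(S,I(x))+v/C_1\}.$$
For large $C_1$, it follows that $\bar V$ increases by at least $cv$ across $I(x)$.

On the other hand, $V(x,u_{\beta'}(x))=\beta'f(x)$. By (2.3),
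$$|\bar V(u_{\beta'}(x))-\beta'\bar V(1)|\lessapprox v^{\min(\tau,1)/\tau}.$$

Thus $\bar V$ maps the distinct intervals $I(x)$, $x\in A_v\cap S$, to non-overlapping intervals of length at least $cv$. All of these meet one fixed interval of length $\lessapprox v^{\min(\tau,1)/\tau}$. Their number is therefore $\lessapprox v^{-(\tau-1)_+/\tau}$. Summing over $S$ gives
$$N\lessapprox v^{-\{d+(\tau-1)_+\}/\tau}=v^{-1/\lambda}.\qquad\square$$

In the remaining proofs let $\hat u(x)=\inf\{u:\hat W(x,u)\ge\beta\}$. Then
$$\hat Q(x)=H^{-1}(\hat u(x)),\qquad \hat W(x,\hat u(x))=\beta,\qquad \ell_{\rm cov}(x)=|W(x,\hat u(x))-\beta| .$$

**Theorem 3.** Under (5.1), the value of $\lambda$ in Lemma 4 gives
$$\mu=(1/p-a\theta)_+ . \tag{D.1}$$
Indeed, $\lambda=\theta$ if $\tau\le1$. If $\tau>1$, the inequality $a\lambda\ge1/p$ is equivalent to $p\tau^2\ge d(d-1)$, and it implies $a\theta\ge1/p$. Both sides of (D.1) then vanish.

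*A. Upper bound for coverage.* We may assume $\theta>0$. By (D.1),
$$\frac a{2a+1+\mu/\theta}=\min\Big\{\gamma_0,\frac\theta{1+\theta}\Big\}=\gamma_{\rm cov}.$$
Combining (C.2), Lemma 4 and Lemma 3(ii), we get, uniformly in $\beta'$,
$$\|\hat W(\cdot,u_{\beta'}(\cdot))-\beta'\|_p\lessapprox n^{-\gamma_{\rm cov}}. \tag{D.2}$$

If $W(x,\hat u(x))>\beta+t$, then $u_{\beta+t}(x)<\hat u(x)$, so $\hat W(x,u_{\beta+t}(x))\le\beta$. Likewise, $W(x,\hat u(x))<\beta-t$ implies $\hat W(x,u_{\beta-t}(x))\ge\beta$. By (D.2) and Markov's inequality,
$$|\{x:\ell_{\rm cov}(x)>t\}|\lessapprox(n^{-\gamma_{\rm cov}}/t)^p.$$
Integrating against $pt^{p-1}dt$ over $n^{-\gamma_{\rm cov}}\le t\le1$ gives $\|\ell_{\rm cov}\|_p\lessapprox n^{-\gamma_{\rm cov}}$.

*B. Upper bound for the quantile.* Put $\delta=n^{-\gamma_{\rm qu}}$, and choose $k_*$ with $2^{-k_*}\asymp\delta$. For $k<k_*$, Lemma 4, Lemma 3(i) and (D.1) give
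$$z^{2a+1}\lessapprox\delta^{-\mu}n^{-a}=\delta^{2a+1}.$$
We also have $2a+\mu\ge1/p$, because either $\mu=1/p$ or $a>1/p$. Hence $\gamma_{\rm qu}(1+1/p)\le a$, and (C.3) is at most $C\delta$. It follows that, uniformly in $\beta'$,
$$\|E_{k_*}(\cdot,u_{\beta'}(\cdot))\|_p\lessapprox\delta. \tag{D.3}$$

Let $\delta\le t\le1/(2B^2)$. By Assumption 3, the quantiles $Q(\beta\pm t|x)$ are within $Bt$ of $Q(\beta|x)$. Let $u^+$ be the right endpoint of $I_{k_*}(u_{\beta+t}(x))$, and $u^-$ the left endpoint of $I_{k_*}(u_{\beta-t}(x))$. The increments of $H$ are at least half those of $\Phi$. Therefore, for large $n$,
$$|H^{-1}(u^\pm)-Q(\beta|x)|\le Ct,\qquad W(x,u^-)\le\beta-t,\qquad W(x,u^+)\ge\beta+t .$$

Suppose that $2BE_{k_*}(x,u_{\beta\pm t}(x))<t$ for both signs. Lemma 1 then gives $\hat W(x,u^-)<\beta<\hat W(x,u^+)$. Hence $u^-\le\hat u(x)\le u^+$, and $\ell_{\rm qu}(x)\le Ct$.

By (D.3), $|\{\ell_{\rm qu}>Ct\}|\lessapprox(\delta/t)^p$. Since $\ell_{\rm qu}\le1$, integration over $t$ gives $\|\ell_{\rm qu}\|_p\lessapprox\delta$.

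*C. Lower bounds.* By (B.3) we may assume $a\theta<1/p$, which implies $\theta<1$. Suppose first that $s\ne d/p$. With the functions of Lemma 6 and $v=cN^{-\theta}$, take
$$A_i=\beta+2v\big(\Psi_i-\tfrac12\big)+\kappa\big(\Theta_i-1+\tfrac1{2N}\big).$$
For small $c$ and $\kappa$, these states meet the requirements of Section B.1.

Form $\mathcal G_i$ by cutting $D_i$ into congruent cells. On $D_i$ we have $A_i=\beta-\kappa y_i$, and both gaps adjacent to $J_i$ have probability at least $v$. So the configuration is centred.

For coverage, take one cell per cube, $N\asymp n^{1/(1+\theta)}$ and $\delta=c''N^{-\theta}$. Then (B.2) holds and $\delta\asymp n^{-\gamma_{\rm cov}}$.

For the quantile, take
$$N\asymp n^{\gamma_{\rm qu}},\qquad w\asymp N^{-(1+1/p)/a},\qquad \delta=c''/N .$$
Such cells fit in $D_i$ because $\theta<1$. The first term of (B.2) is at least of order $1/N$, and the second is of order $1/N$. So is the third, because
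$$\frac1{\gamma_{\rm qu}}=2-\theta+\frac{1+1/p}a .$$
Lemma 5 gives both lower bounds. If $s=d/p$, multiply $v$ and $\delta$ by $(\log n)^{-2s-1}$. Condition (5.1) was not used in this part. □

**Theorem 4.** Since $\hat W(x,\hat u(x))=\beta$, we have $\ell_{\rm cov}(x)\le\sup_u|\hat W-W|(x,u)$. Under Assumption 3 we also have $\ell_{\rm qu}\le B^2\ell_{\rm cov}$. The upper bounds therefore follow from (C.4).

The lower bounds are (B.3) and part B of the proof of Theorem 2. Both hold for all three losses, and both use laws that satisfy Assumptions 1 to 4. □
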